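\documentclass[notitlepage,pre,nofootinbib]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{mainres}[theorem]{Main Result}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\TT}{\mathbb T}
\newcommand{\cE}{\mathcal E}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}
\title{Rare regions decide the algebraic connectivity of a random graph with two degrees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We find the distribution of the algebraic connectivity $\mu$ in the random semi-regular model, that is, the configuration model on $n$ vertices with fixed positive fractions of two fixed degrees $d_1<d_2$. For $d_1\ge3$ we prove that $\mu$ tends to $d_1-2\sqrt{d_1-1}$, compute the correction of order $(\log\log n)^{-2}$, and show that the fluctuations have size $(\log n)^{-1+o(1)}$. For $n$ outside a set of logarithmic density zero, they converge to the Gumbel law. For $d_1=2$, conditionally on connectivity, we give an explicit asymptotic law for $\pi/\sqrt\mu$. It is a lattice law smeared by two random resistances, which accounts for the multiple peaks seen in simulations.
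\end{abstract}
\maketitle

\section{Introduction}

The algebraic connectivity (AC) of a graph is the second smallest eigenvalue $\mu$ of its Laplacian. It is the slowest rate at which diffusion on the graph reaches equilibrium. For random $d$-regular graphs it is well understood: it tends to $d-2\sqrt{d-1}$ \cite{friedman,bordenave}, with Tracy--Widom fluctuations of size $n^{-2/3}$ \cite{hmy}. Few networks are exactly regular, which raises the question: \emph{what is the distribution of AC when the degrees are bounded but not all equal?}

Kolokolnikov \cite{kol} considered the simplest such model. He obtained a formula for the limit of AC by a formal computation, observed histograms with several peaks for degrees $(2,6)$, and asked for the full distribution and an explanation of the peaks (his Challenge 1). We take up that challenge.

\textbf{Random semi-regular (RSR) model.} Fix $0<p<1$ and integers $d_1<d_2$. Give $n_2=pn+O(1)$ vertices $d_2$ half-edges each and the remaining $n_1=n-n_2$ vertices $d_1$ half-edges each, the total being even. Match the half-edges uniformly at random. Loops and multiple edges are kept.

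If $d_1=1$, this graph has isolated edges with high probability (whp), so $\mu=0$. The other cases fall into two regimes.

\begin{mainres}\label{main1}
Let $d_1\ge3$. There are a constant $C$ and deterministic numbers $\mu_n$ with the following properties.

(a) Whp,
\[
\mu=d_1-2\sqrt{d_1-1}\,\cos\frac\pi t\qquad\text{with}\qquad|t-\log_{d_1-1}\log n|\le C .
\]

(b) Whp $|\mu-\mu_n|\le C(\log\log n)^2/\log n$. On the other hand, the probability that $\mu$ lies in a given interval of length $(\log\log n)^{-8}/\log n$ tends to zero, uniformly in the interval.

(c) There are a set $\mathcal N$ of integers with $\sum_{n\in\mathcal N,\,n\le x}1/n=o(\log x)$ and numbers $\sigma_n=(\log n)^{-1+o(1)}$ such that, for every real $x$,
\[
\PP(\mu>\mu_n+x\sigma_n)\to\exp(-e^x)\qquad\text{as }n\to\infty,\ n\notin\mathcal N .
\]
\end{mainres}

Thus an arbitrarily small fraction of vertices of higher degree replaces Tracy--Widom fluctuations by much larger ones of extreme-value type. The reason is that $\mu$ is set by a region of about $\log n$ vertices which happens to consist of vertices of degree $d_1$. When $d_1=2$ this region is a path, and its length is an integer.

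\begin{mainres}\label{main2}
Let $d_1=2$ and $q=2(1-p)/(2(1-p)+pd_2)$. Put independent resistances $l$, with $\PP(l>k)=q^k$ for $k=0,1,\dots$, on the edges of the rooted $(d_2-1)$-ary tree. Let $\mathcal R,\mathcal R'$ be independent copies of the effective resistance from the root to infinity, and set
\[
\Xi(t)=\frac{pd_2}2\,\EE\,q^{\lfloor t-\mathcal R-\mathcal R'\rfloor}.
\]
Then the graph is connected with probability tending to $\sqrt{1-q}$, and
\[
\sup_t\left|\PP\bigl(\pi/\sqrt\mu\le t\mid\mu>0\bigr)-e^{-n\Xi(t)}\right|\to0 .
\]
\end{mainres}

The measure $-d\Xi$ is a geometric measure on the integers convolved with the law of $\mathcal R+\mathcal R'$. Each possible path length therefore contributes its own bump, at unit spacing in $\pi/\sqrt\mu$. Since $\EE\mathcal R\le1/((1-q)(d_2-2))$, the bumps separate as $d_2$ grows with $q$ fixed.

These results also correct the formal limit in \cite{kol}, which replaces random subtrees by their averages. For $(p,d_1,d_2)=(1/3,3,6)$ it gives $0.3916$, whereas the limit is $3-2\sqrt2=0.1716$. For $(1/2,2,6)$ it gives $0.2535$, whereas the limit is $0$. Simulations can hardly detect the first discrepancy, as $\log_2\log n<5$ for $n\le10^{13}$.

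Samukhin, Dorogovtsev and Mendes \cite{sdm} predicted non-rigorously that the minimum degree governs the lower spectral edge, with very slow convergence. The underlying Lifshitz tails were studied on the Bethe lattice in \cite{bs,hes}; see \cite{sznitman} for the Euclidean theory. Extreme-value laws are known for adjacency eigenvalues of sparse Erd\H os--R\'enyi graphs \cite{adk,hm}, where they come from single vertices of unbounded degree. The connectivity probability in Main Result \ref{main2} is known \cite{fh}. We know of no earlier limit law for the fluctuations of AC in an irregular configuration model of bounded degree.

The main difficulty in Main Result \ref{main1} is that the shape of the optimal region is unknown. We get around this by proving that the tail of its eigenvalue is locally log-convex, whatever the shape.

\section{Derivation of main results}

Write $d=d_1$ and $D=d_2$, and call vertices of these degrees \emph{light} and \emph{heavy}. Let $G$ be the RSR graph, $L$ its Laplacian and $H$ the set of heavy vertices. Constants $c,C>0$ may depend on $p,d,D$. Until the last part of this section $d\ge3$, and
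\[
b=d-1,\qquad f=d-2\sqrt b,\qquad\cE(t)=d-2\sqrt b\cos(\pi/t).
\]
Let $\lambda_k(S)$ be the $k$th smallest eigenvalue of the principal submatrix $L_S$. For connected $S$, the \emph{ground state} is the positive unit eigenvector $\psi$ of $\lambda_1(S)$. It satisfies the Harnack inequality $\psi(x)\le D\psi(y)$ for adjacent $x,y\in S$. A \emph{pseudoforest} is a graph with at most one cycle in each component.

The local limit of $G$ is the Galton--Watson tree $\TT$. Its root $o$ is heavy with probability $p$, and every other vertex is light with probability $q=(1-p)d/((1-p)d+pD)$. It satisfies the mass transport principle \cite{al}. We write $T_y$ for the subtree consisting of $y$ and its descendants, $B_r(x)$ for balls, and $B_r=B_r(o)$.

If $G$ has $N$ half-edges, then $e$ prescribed pairs are all matched with probability $\prod_{i\le e}(N-2i+1)^{-1}$. Hence expected numbers of disjoint copies of rooted trees of size $n^{o(1)}$ agree, up to a factor $1+o(1)$, with those computed from independent copies of $\TT$. Also, each step of an exploration of that size closes a cycle with probability at most $n^{-1+o(1)}$.

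Let $Y$ be the power of $2$ with $Y\le\log n<2Y$, and put
\[
R=\log Y,\qquad\ell=\lceil Y^{3/4}\rceil,\qquad\lambda_x=\lambda_1(B_\ell(x)).
\]
We use the standard localization formula: if $\sum_i\chi_i^2=1$, then
\begin{equation}\label{ims}
\sum_i\langle\chi_i\phi,L\chi_i\phi\rangle=\langle\phi,L\phi\rangle+\sum_{\text{edges }xy}\ \sum_i(\chi_i(x)-\chi_i(y))^2\phi(x)\phi(y).
\end{equation}
In a pseudoforest, take the $\chi_i$ to be functions of the distance from a fixed vertex, supported on slabs of width $\ell/5$. The components of a slab have diameter at most $\ell$. So, with $\epsilon_0=C\ell^{-2}$,
\begin{equation}\label{slice}
\min_{x\in S}\lambda_x\le\lambda_1(S)+\epsilon_0\qquad\text{if $S$ induces a pseudoforest.}
\end{equation}

\medskip
\textbf{Rare regions.} Fix a large constant $r_0$. A \emph{pure ball} is a copy of the radius-$r_0$ ball of the $d$-regular tree whose vertices are all light. A \emph{cluster} is a component of the subgraph induced on the union of all pure balls. Let $K(x)$ be the cluster of $x$, empty if there is none.

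\begin{lemma}\label{clusters}
Let $V\to\infty$ with $V=O(\log n)$, and let $1\le w=o(V)$. Call a cluster big if it has at least $V$ vertices.

(a) In $G$ or $\TT$, consider the big clusters reached from a given vertex by successive jumps of length at most $3w$ into big clusters. For $V\le k\le\log^2n$, their total size is at least $k$ with probability at most $e^{-ck}$.

(b) Whp every ball of radius $w$ in $G$ has at most one cycle. Whp the $w$-neighbourhood of the big clusters induces a pseudoforest, has at most $ne^{-cV}$ vertices, and meets no cycle of length at most $w$.
\end{lemma}

\begin{proof}
(a) Keep $k+O(1)$ vertices forming connected unions of pure balls, linked by at most $k/V+1$ jumps. Take a maximal disjoint family of these balls. Every kept vertex is within $3r_0$ of one of their centres, so the family has $m\ge kD^{-3r_0-1}$ members. A walk of length $30r_0m$ from the given vertex visits all the centres. There are at most $(2D)^{30r_0m+1}$ ways to specify its half-edges and the visiting times. For each, the balls are disjoint and pure with probability at most $(q+o(1))^{mb^{r_0}-30r_0m-1}$. For large $r_0$ the product is at most $e^{-m}$.

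(b) By (a), whp each component of the neighbourhood contains $O(\log n)$ vertices of big clusters. Like a ball of radius $w$, it is then determined by an exploration of $n^{o(1)}$ steps. This closes two cycles with probability at most $n^{-2+o(1)}$. The size bound follows from (a) and Markov's inequality. Finally, the expected number of cycles of length at most $w$ is $O(D^w)$, and the proof of (a) still applies after conditioning on one of them.
\end{proof}

The next lemma is a Faber--Krahn inequality with soft walls. For the version with Dirichlet walls on regular trees see \cite{leydold}.

\begin{lemma}\label{hardy}
There are constants $C_0$ and $\gamma>0$ with the following property. Let a finite set $S$ induce a pseudoforest, and put $k_x=\max(1,|K(x)\cap S|)$ and $\cE_x=\cE(\log_bk_x+C_0)$. Then
\[
\langle\phi,L_S\phi\rangle\ge\sum_x\cE_x\phi(x)^2 .
\]
Moreover, suppose that $y\ne o$ lies in no cluster of $\TT$, that $y\in S\subset T_y$ and that $\lambda\le\min_S\cE_x$. Then $(L_S-\lambda)^{-1}(y,y)\le(1-2\gamma)/\sqrt b$.
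\end{lemma}

\begin{proof}
Root each tree component. In the other components regard all cycle vertices as roots. A non-root $x$ has $\deg x-1$ children; call those outside $S$ absent. Put $\zeta=0$ at absent vertices, and define $\zeta_x^{-1}=\deg x-\cE_x-\sum_y\zeta_y$, summing over the children. With $u=1-\sqrt b\,\zeta$ this reads
\begin{equation}\label{urec}
\frac1{1-u_x}=1+\frac1b\sum_yu_y+(\deg x-d)\Bigl(\frac1{\sqrt b}-\frac1b\Bigr)-\frac{\cE_x-f}{\sqrt b}.
\end{equation}
We choose $\gamma$ small, then $\delta$ much smaller, then $C_0$ large. We prove by induction from the leaves that $-\delta\le u_x<1$, and that $u_x\ge2\gamma$ if $x$ lies in no cluster.

If $x$ lies in no cluster, a heavy or absent vertex occurs at most $2r_0$ generations below $x$, possibly at $x$ itself. There $u\ge c$, by (\ref{urec}). Each step upwards loses at most a constant factor and an additive $O(\delta+C_0^{-2})$. This gives $u_x\ge2\gamma$.

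Now let $x$ lie in a cluster $K$. Put $t=\log_bk_x+C_0$, $\theta=\pi/t$, $h_0=1/(2\gamma)$ and $g(h)=\sin\theta h/\sin\theta(h+1)$. Define $m_y=1$ for $y\notin K\cap S$ and $m_x=\sum_ym_y$, so that $m_x\le bk_x$. We claim that
\[
\sqrt b\,\zeta_x\le g(\log_bm_x+h_0).
\]
This holds at children outside $K\cap S$, since $g(h_0)\ge h_0/(h_0+1)\ge1-2\gamma$. In the relevant range $t-h-1\ge C_0-h_0-2$, the function $g$ is increasing, and
\[
g''/g'=-2\theta\cot\theta(h+1)\le2/(t-h-1)\le\log b .
\]
So $m\mapsto g(\log_bm+h_0)$ is concave. The claim follows from Jensen's inequality and the identity $g(h+1)=1/(2\cos\theta-g(h))$. Also $g\le1+1/(t-h-1)\le1+\delta$. This completes the induction and proves the last statement.

On the edge from $x$ to its parent $x^-$ use $2\phi(x)\phi(x^-)\le\phi(x)^2/\zeta_x+\zeta_x\phi(x^-)^2$. On cycle edges use the same inequality with $\zeta=1$. What remains at a root is positive, because
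\[
\deg x-f-\frac{\deg x}{\sqrt b}\ge\frac{b-1}{\sqrt b},\qquad\deg x-f-\frac{\deg x-2}{\sqrt b}\ge\sqrt b+\frac1{\sqrt b}>2 .\qedhere
\]
\end{proof}

In the other direction, fix $r_1\ge1/\gamma$. If the first $r_1$ generations of $T_y$ are light and lie in $S\subset T_y$, and $f\le\lambda<\lambda_1(S)$, the same recursion gives
\begin{equation}\label{pure}
(L_S-\lambda)^{-1}(y,y)\ge(1-\gamma)/\sqrt b .
\end{equation}
A light $b$-ary tree with $r-1$ generations has $\lambda_1=\cE(r)$. We can therefore fix $C_1$ so that in $\TT$
\begin{equation}\label{plus}
\PP\bigl(\lambda_o\le\cE(\log_bY-C_1+1)\bigr)\ge e^{-Y/4}.\qquad\text{Put }\lambda^+=\cE(\log_bY-C_1).
\end{equation}

\medskip
\textbf{Reduction to a local problem.} We first exclude nontrivial eigenvalues below $f$, using the polynomial method of Chen, Garza-Vargas, Tropp and van Handel \cite{cgtv}.

\begin{lemma}\label{edge}
Whp the second smallest eigenvalue of $L-\frac1{20}1_H$ is at least $f-1/\log n$.
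\end{lemma}

\begin{proof}
Let $X=2D-L+\frac1{20}1_H$ and $\rho=2D-f$. The matrix $X$ has nonnegative entries, spectrum in $J=[0,2D+1]$, and an eigenvalue at least $2D$. On a tree with degrees $d,D$ and for $0<z\le1/\rho$, induction shows that the root entry of $(1/z-X)^{-1}$ on any branch is at most $b^{-1/2}$. As in Lemma \ref{hardy}, this gives $\|X\|\le\rho$ on the tree.

\emph{Step 1: expansion in $x=1/N$.} Let $\alpha_k$ be the fraction of half-edges at vertices of degree $k$. Let $\varphi$ be a polynomial of degree $j\ge1$ with $|\varphi|\le1$ on $J$. Expand $\Psi=N^{-1}\EE\tr\varphi(X)$ in closed walks. A shape of walk with $e$ distinct edges and $v_k$ vertices of degree $k$ contributes a constant multiple of
\[
x^{e-v_d-v_D+1}\prod_{k\in\{d,D\}}\prod_{i<v_k}(\alpha_k/k-ix)\Big/\prod_{i\le e}(1-(2i-1)x).
\]
So $\Psi\prod_{i\le j}(1-(2i-1)x)$ is a polynomial of degree at most $j+1$ in each of $x$ and $\alpha_D$. It is bounded by $1$ whenever $N\ge Cj^2$ is a multiple of $2dD$ and $\alpha_D\in[0,1]$ is a multiple of $dD/N$.

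Markov's inequality says that $\|P'\|_\infty\le2(\deg P)^2\|P\|_\infty/l$ on an interval of length $l$. Applied first in $\alpha_D$ and then in $x$, it extends the bound, up to a constant factor, to all $\alpha_D\in[0,1]$ and $x\in[0,c/j^2]$. It then gives $|\partial_x^i\Psi|\le Cj^{4i}$ there, for $i\le2$. Let $\nu_0(\varphi)$ and $\nu_1(\varphi)$ be the values of $\Psi$ and $\partial_x\Psi$ at $x=0$. Taylor's formula gives $|N\Psi-N\nu_0-\nu_1|\le Cj^8/N$, which is also true for $N\le Cj^2$ by the triangle inequality. By Chebyshev expansion, $\nu_0,\nu_1$ extend to distributions supported in $J$, and for smooth $\varphi$
\begin{equation}\label{master}
|\EE\tr\varphi(X)-N\nu_0(\varphi)-\nu_1(\varphi)|\le C\|\varphi\|_{C^{10}}/N .
\end{equation}
Here $\nu_0$ is a multiple of an expected spectral measure on a tree, so it is supported in $[0,\rho]$.

\emph{Step 2: a formula for $\nu_1$.} We study $Z(z)=\sum_{j\ge1}\nu_1(x^j)z^j/j$ modulo functions analytic in $|z|<1/\rho$. Tree shapes contribute $O(j^2\rho^j)$ to $\nu_1(x^j)$ and can be dropped. The other contributing shapes have one cycle. A cycle with degrees $k_1,\dots,k_m$ has weight $\frac1{2m}\prod_i\alpha_{k_i}(k_i-1)$ and carries independent Galton--Watson branches. Eliminating the branches from $1/z-X$ leaves independent diagonal entries $W_i$. Each $1/W_i$ is a power series in $z$ with nonnegative coefficients and no constant term. For $0<z<1/\rho$,
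\begin{equation}\label{W}
W_i-(1/z-\rho)\ \ge\ \sqrt b+\frac1{\sqrt b}+(k_i-d)\Bigl(1-\frac1{\sqrt b}-\frac1{20}\Bigr)\ \ge\ \sqrt{k_i-1}+\frac1{\sqrt{k_i-1}},
\end{equation}
because $\sqrt s+1/\sqrt s$ has derivative less than $1/5$.

Let $\zeta_i=1/(W_i-\zeta_{i-1})$ be the periodic solution in $(0,1)$, and let $\Pi=\prod_i\zeta_i$. With a phase $e^{i\vartheta}$ on one edge, the determinant of the cycle is proportional to $(1-\Pi e^{i\vartheta})(1-\Pi e^{-i\vartheta})$. So the walks with winding number $w\ne0$ contribute $\Pi^{|w|}/|w|$ to $Z$. A walk with winding number zero that uses all cycle edges crosses a full period of the universal cover and returns. Such walks contribute $O(m\Pi^2)$.

For $W>2$ let $M_W$ be the symmetric matrix with entries $\binom{i+j}iW^{-i-j-1}$, $i,j\ge0$. Its entries are summable. It maps $(v^i)_i$ to $v'(v'^{\,i})_i$, where $v'=1/(W-v)$. Hence $\Pi$ is an eigenvalue of $M_{W_m}\cdots M_{W_1}$. Likewise $\|M_W\|=\zeta$ for $W=\zeta+1/\zeta$ with $\zeta<1$, as $(\zeta^i)$ is a positive eigenvector. By (\ref{W}),
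\[
\Pi^2\le\prod_i\frac{1-c(z)}{k_i-1}.
\]
Thus all terms of size $O(m\Pi^2)$ have a convergent sum. Having nonnegative coefficients, they can be dropped too.

The product of the matrices maps $(v^i)$ to $a(v)(\Phi(v)^i)$, where $\Phi$ is a M\"obius map with $\Phi'=a^2$. Its trace is therefore $\frac1{2\pi i}\oint_{|v|=1}a(v)\,dv/(v-\Phi(v))=\Pi/(1-\Pi^2)$. We conclude that
\[
Z(z)\equiv\sum_m\frac{\tr A(z)^m}m=-\log\det(1-A(z)),\qquad A(z)=\sum_k\alpha_k(k-1)\,\EE[M_{W_1}\mid k_1=k].
\]
The determinant is analytic in $|z|<1/\rho$.

\emph{Step 3: at most one zero.} Let $W=\zeta+1/\zeta$ with $\zeta^2\le1/2$. By the trace formula, $M_W$ has eigenvalues $\zeta^{2i+1}$, of which exactly one exceeds $\zeta^2$. Iterating from $v=0$ gives $(M_W^m)_{00}=(1-\zeta^2)\zeta^m/(1-\zeta^{2m+2})$. So the spectral weights at coordinate $0$ are $(1-\zeta^2)\zeta^{2i}$, and
\[
(\zeta^2-M_W)^{-1}_{00}=\frac{1-\zeta^2}\zeta\Bigl(-1+\sum_{i\ge1}\frac{\zeta^{2i+1}}{1-\zeta^{2i+1}}\Bigr)<0 .
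\]
Indeed, at $\zeta^2=1/2$ the first two terms of the sum total less than $0.77$, and the rest less than $0.2$. By the inertia formula for Schur complements, deleting row and column $0$ from $M_W$ leaves a nonnegative matrix of norm less than $\zeta^2$. By (\ref{W}), the same deletion in $A(z)$ leaves norm less than $1$ for $0<z<1/\rho$.

So only the top eigenvalue of $A(z)$ can equal $1$, and it has positive derivative when it does. The determinant thus has at most one zero in $(0,1/\rho)$, which is simple. The Stieltjes transform of $\nu_1$ therefore extends across $(\rho,\infty)$ with at most one pole, simple and of residue $1$. Hence on $(\rho,\infty)$ the distribution $\nu_1$ is zero or a unit mass.

Apply (\ref{master}) to a smooth step $0\le\varphi\le1$ that vanishes near $[0,\rho]$ and equals $1$ beyond $\rho+1/\log n$. We get $\EE\tr\varphi(X)\le1+o(1)$, and the top eigenvalue alone contributes $1$.
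\end{proof}

\begin{lemma}\label{local}
We have $\mu\le\min_x\lambda_x+\epsilon_0$. Whp, if $\mu\le\lambda^+$, then $\min_x\lambda_x\le\mu+2\epsilon_0$.
\end{lemma}

\begin{proof}
For the first claim, subtract the mean from the ground state of a ball, which has $n^{o(1)}$ vertices. For the second, let $P$ be the projection onto the constants and put
\[
Q(\phi)=\langle\phi,(L-f+1/\log n+2fP)\phi\rangle .
\]
Let $\mathbf1$ be the constant unit vector and let $\psi\perp\mathbf1$. By Lemma \ref{edge}, the form of $L-\frac1{20}1_H-f+1/\log n$ is nonnegative at some $\psi+a\mathbf1$. Hence $Q(\psi)\ge ca^2+\frac1{20}\|1_H(\psi+a\mathbf1)\|^2\ge c\|1_H\psi\|^2$. It follows that, for every $\phi$,
\begin{equation}\label{heavy}
\|1_H\phi\|^2\le CQ(\phi),\qquad Q(\phi_1)\le CQ(\phi),\qquad\text{where }\phi_1=\phi-1_H\phi .
\end{equation}
Fix a small $\eta>0$. Put $V=Y^\eta$, $w=\lceil R^{10}\rceil$ and $\delta=\cE(\log_bV+C_0)-f\asymp(\eta R)^{-2}$. We claim that whp, with $c$ independent of $\eta$,
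\begin{equation}\label{far}
Q(\phi)\ge c\delta\|\phi\|^2\qquad\text{if $\phi$ vanishes on the big clusters of $G$.}
\end{equation}

Take $d\lfloor n_2/2d\rfloor$ heavy vertices and regroup their half-edges into a set $S$ of new light vertices. The result is an RSR graph $G'$ with different parameters and more vertices; we take $r_0$ large enough for both graphs. After a random relabelling, $S$ is a uniformly random subset of the light vertices of $G'$, of positive density and independent of $G'$. Define $Q'$ on $G'$ in the same way, with the same term $1/\log n$. Whp $Q'\ge0$. Also $Q'(\phi_1)\le Q(\phi_1)$.

Let $\mathcal P$ be the spectral projection of the Laplacian $L'$ of $G'$ onto $[0,f+\delta/2]$. Let $U$ be the set of light vertices of $G'$ at distance more than $w$ from its big clusters. For $x\in U$, Lemma \ref{hardy} on $B_w(x)$ gives $(2D-L')^w(x,x)\le(2D-f-\delta)^w$. Therefore
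\[
\mathcal P(x,x)\le\Bigl(\frac{2D-f-\delta}{2D-f-\delta/2}\Bigr)^w\le e^{-cR^8}=o(1/\log^2n).
\]
Whp $S$ contains a Bernoulli subset of the light vertices with some fixed density $\sigma>0$. Apply the matrix Bernstein inequality \cite{tropp} to the sum of $\mathcal P1_{\{x\}}\mathcal P$ over the points $x\in U$ of this subset. The norms of the terms and the variance are at most $e^{-cR^8}$. So whp $\mathcal P1_S\mathcal P\succeq\sigma\mathcal P1_U\mathcal P-o(1)$. For $\phi$ supported in $U\setminus S$ we get
\[
\|\phi\|\le\|1_U\mathcal P\phi\|+\|\phi-\mathcal P\phi\|\le C\|\phi-\mathcal P\phi\|+o(\|\phi\|),
\]
and hence $Q'(\phi)\ge\frac\delta2\|\phi-\mathcal P\phi\|^2\ge c\delta\|\phi\|^2$.

Now let $\phi$ be as in (\ref{far}). Split $\phi_1$ by (\ref{ims}), with two cutoffs that vary between distances $w$ and $2w$ from the big clusters of $G'$. The far part is covered by the last estimate. The near part lives on light vertices of $G$ that induce a pseudoforest, so Lemma \ref{hardy} in $G$ bounds its Rayleigh quotient below by $f+\delta$. Its support has density at most $e^{-cV}$, so its effect on the term $2fP$ is negligible. The total error is $O(w^{-2})\|\phi_1\|^2$. Thus $Q'(\phi_1)\ge c\delta\|\phi_1\|^2$, and (\ref{heavy}) gives (\ref{far}).

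Choose $\eta$ so that $c\delta\ge\lambda^+-f+2R^{-2}$ in (\ref{far}). Let $\psi\perp\mathbf1$ be a unit eigenvector of $\mu$. Let $\phi_r$ be its restriction to the vertices at distance at least $r$ from the big clusters, and let $m_r=\|\phi_r\|^2$. For $1\le r\le w$ we have $\|P\phi_r\|^2\le e^{-cV}$. The eigenvalue equation gives $\langle\phi_r,(L-\mu)\phi_r\rangle\le D(m_{r-1}-m_{r+1})$. By (\ref{far}),
\[
R^{-2}m_r\le D(m_{r-1}-m_{r+1})+Ce^{-cV},
\]
whence $m_{w-1}\le e^{-cR^8}$. So $\psi-\phi_w$ lives on a pseudoforest and has Rayleigh quotient at most $\mu+\epsilon_0$. Now apply (\ref{slice}).
\end{proof}

\medskip
\textbf{The tail of the local eigenvalue.} Call $x$ a \emph{trap} if it minimizes $\lambda_y$ over $y\in B_{10\ell}(x)$, with ties broken by independent uniform labels. In $\TT$ define
\[
F(\lambda)=\PP(o\text{ is a trap},\ \lambda_o\le\lambda),\qquad I=\{\lambda:e^{-3Y}\le F(\lambda)\le e^{-Y/2}\},\qquad g=R^{-8}.
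\]

\begin{lemma}\label{rough}
For large $Y$ the following hold.

(a) $I$ is a nonempty subinterval of $[\cE(\log_bY+C),\lambda^+-10g]$. For $\lambda,\lambda'$ within $5g$ of $I$,
\[
|\log F(\lambda')-\log F(\lambda)|\le4R+4R^7Y|\lambda'-\lambda| .
\]

(b) For $\lambda\in I$ we have $\PP(\lambda_2(B_{20\ell})\le\lambda+g)\le e^{-Y/3}F(\lambda)$.

(c) For $\lambda\in I$ we have $F(\lambda+CR^2/Y)\ge YF(\lambda)$.
\end{lemma}

\begin{proof}
Define $c_2$ by $\log_b(2c_2)+C_0=-C_1-1$. Call a cluster, and each of its vertices, \emph{large} if the cluster has at least $c_2Y$ vertices. By Lemma \ref{hardy}, if $\lambda_1(S)\le\lambda^++\epsilon_0$, the ground state of $S$ has squared mass at least $c/R$ on clusters $K$ with $|K\cap S|\ge2c_2Y$. Call $o$ \emph{tame} if the large clusters meeting $B_{R\ell}$ have total size at most $C_2Y$. By Lemma \ref{clusters}, for suitable $C_2$ this fails with probability at most $e^{-100Y}$.

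Suppose that $o$ is tame and $\lambda_1(B_{20\ell})\le\lambda\le\lambda^+$. Start at the vertex given by (\ref{slice}) and move repeatedly to the minimizer within distance $10\ell$. The vertices visited at even times are more than $10\ell$ apart, and each has $c_2Y$ large vertices within distance $\ell$. So a trap is reached in $O(1)$ steps. Conversely, every trap with value at most $\lambda$ has a cluster with $2c_2Y$ vertices in its $\ell$-ball. Mass transport now gives, for $\lambda\le\lambda^+$,
\begin{align}
F(\lambda)&\le\PP\bigl(|K(o)\cap B_{2\ell}|\ge2c_2Y,\ \lambda_1(B_{2\ell})\le\lambda\bigr),\label{m1}\\
\PP(o\text{ large},\ \lambda_1(B_{20\ell})\le\lambda)&\le C_2YF(\lambda+\epsilon_0)+e^{-100Y},\label{m2}\\
\PP(\lambda_1(B_{20\ell})\le\lambda)&\le e^{C\ell}F(\lambda+\epsilon_0)+e^{-100Y}.\label{m3}
\end{align}

(a) Let $o$ be tame, let $B=B_{2\ell}$ have $\lambda_1(B)=d-2\sqrt b\cos\theta\le\lambda\le\lambda^+$, and let $\psi$ be its ground state. There are $O(1)$ large clusters meeting $B$. So one of them, $K$, has $|K\cap B|\ge c_2Y$ and $\|1_K\psi\|^2\ge c/R$. An \emph{exit} is a pair $(x,y)$ with $x\in K\cap B$ and $y\notin K\cap B$ a child of $x$. Call a vertex $v\ne o$ \emph{clear} if $T_v\cap B$ meets no large cluster other than $K$. Call an exit clear if $y$ is clear. Let $\mathcal X$ be the sum of $\psi(x)^2$ over the clear exits. We show that $\mathcal X\ge cR^{-5}$.

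Let $v\in K\cap B$ be clear. Let $u_r$ be $b^{-r/2}$ times the sum of $\psi$ over the vertices of $K\cap B$ lying $r$ generations below $v$. Let $s_r(v)$ be $b^{-r/2}$ times the sum of $\psi(x)$ over the exits from these vertices. The eigenvalue equation and Harnack's inequality give
\[
|u_{r-1}-2u_r\cos\theta+u_{r+1}|\le C(s_{r-1}(v)+s_r(v)),\qquad r\ge1 .
\]
As $u_r=0$ for large $r$, it follows that $\psi(v)=u_0\le C\sum_r(r+1)s_r(v)$. There are $O(Y)$ exits, so Cauchy--Schwarz gives $\sum_vs_r(v)^2\le C\min(1,Yb^{-r})\mathcal X$. Hence the clear vertices of $K$ carry squared mass at most $CR^4\mathcal X$. The vertices that are not clear lie on $O(1)$ descending paths. Each of them in $K\cap B$ is therefore within distance $O(1)$, inside $K\cap B$, of a clear vertex or a clear exit. By Harnack's inequality $\|1_K\psi\|^2\le CR^4\mathcal X$, as required.

Thus some clear exit has $\psi(x)^2\ge c/(R^5Y)$. Put $s_0=1/(R^6Y)$. If $y\notin B$, adding $y$ to $B$ shows that $\lambda_1(B_{3\ell})\le\lambda-2s_0$. If $y\in B$, then $y$ lies in no cluster, and $\psi(y)/\psi(x)\le(1-2\gamma)/\sqrt b$ by Lemma \ref{hardy}. Replace $T_y$ by any subtree whose first $r_1$ generations are light, and extend $\psi$ optimally from $x$ to these generations. By (\ref{pure}), this lowers the form of $L-\lambda_1(B)$ by at least $\gamma\psi(x)^2/\sqrt b$. Again $\lambda_1(B_{3\ell})\le\lambda-2s_0$.

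The replacement does not shrink the clusters of $o$ and $x$. Given the tree outside $T_y$, the new subtrees have probability at least $c$. Sum over the address of $y$. In a tame tree there are $O(Y)$ candidates for $y$, and in any tree at most $e^{C\ell}$. With (\ref{m1}) and (\ref{m2}) we obtain
\[
F(\lambda)\le Y^3F(\lambda-s_0)+e^{-50Y},\qquad\lambda\le\lambda^+ .
\]
Also $F(\lambda^+)\ge e^{-Y/3}$, by (\ref{plus}) and (\ref{m3}), and $\lambda_o\ge\cE(\log_bY+C)$ when $o$ is tame. Iteration proves (a).

(b) A second eigenvector has two disjoint connected nodal domains, each with $\lambda_1\le\lambda+g$. For some $y\in B_{20\ell}$, one lies inside $T_y$ and the other outside. For a fixed address $y$ these events are independent. By (\ref{m3}) the probability is at most $e^{C\ell}F(\lambda+2g)^2$. By (a), $F(\lambda+2g)\le e^{CY/R}F(\lambda)$.

(c) Encode $\TT$ by independent types at all addresses, with a light vertex using only its first children. Resample each type with probability $\epsilon=R^2/Y$. Let $\mathcal A$ be the event in (\ref{m1}), and suppose that it holds. Restrict the ground state of $B_{2\ell}$ to the surviving vertices. In expectation this loses squared mass $O(\ell\epsilon)$ and raises the form of $L-\lambda_1(B_{2\ell})$ by $O(\epsilon)$. Each vertex of $K(o)\cap B_{2\ell}$ stays in $K(o)$ with probability $1-O(\ell\epsilon)$. So with probability at least $1/2$ the new tree lies in $\mathcal A'=\{o\text{ large},\ \lambda_1(B_{2\ell})\le\lambda+C\epsilon\}$. Hypercontractivity for biased product measures \cite[Ch.~10]{odonnell} gives
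\[
\tfrac12\PP(\mathcal A)\le\bigl(\PP(\mathcal A)\PP(\mathcal A')\bigr)^{1/(2-c\epsilon)} .
\]
Hence $\PP(\mathcal A')\ge\frac14F(\lambda)^{1-c\epsilon}\ge e^{cR^2}F(\lambda)$. Now apply (\ref{m2}).
\end{proof}

The next lemma is the key step. We cut off many subtrees, each with a very small influence on $\lambda_o$. Putting them back adds a nearly Gaussian variable, so $F$ is nearly a mixture of wide Gaussian distribution functions.

\begin{lemma}\label{convex}
Uniformly in $\lambda^*\in I$, on the interval $|\lambda-\lambda^*|\le1/Y$ the function $\log F$ is within $O(Y^{-c})$ of a convex function with slope $O(R^7Y)$.
\end{lemma}

\begin{proof}
Fix a sufficiently small $\kappa>0$. In exponents $C\kappa$ the constant $C$ does not depend on $\kappa$. Put $\tau=Y^{-\kappa/1000}$ and $\Delta=\tau^3$. Call a probability \emph{negligible} if it is at most $e^{-Y^c}F(\lambda^*)$. By Lemma \ref{rough}(b) we may assume that $\lambda_2(B_{20\ell})>\lambda^*+g$. The error is negligible even after multiplication by $e^{C\ell}$.

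\emph{Step 1: a stable choice of root.} Let a ball $B\subset B_{20\ell}$ have $\lambda_1(B)\le\lambda^*+g/2$ and ground state $\psi$. We need two facts.

First, $\max\psi\ge c\sqrt g$. Indeed, choose $x$ so that each component of $B\setminus x$ has squared mass at most $1/2$. If $\psi(x)\le1/2$, restricting $\psi$ to the two heaviest components gives $\lambda_2(B)\le\lambda_1(B)+C\psi(x)^2$.

Second, if $\psi(x)\ge\tau/4$, then $\lambda_1(B\setminus x)\ge\lambda_1(B)+2\Delta$. This is because a unit vector vanishing at $x$ has squared overlap at most $1-\tau^2/16$ with $\psi$. Expanding the resolvent of $B\setminus x$ in powers of $2D-L$ then shows that $\psi$ has norm at most $C\Delta^{-1}e^{-c\Delta r}$ outside $B_r(x)$.

Suppose that $\lambda_o\le\lambda^*+g/4$. Let $\psi$ be the ground state of $B_{20\ell}$, and $\psi_x$ that of $B_\ell(x)$. If $x\in B_{19\ell}$ has $\lambda_x\le\lambda^*+g/2$, then $\langle\psi_x,\psi\rangle^2\ge cg$. So $x$ is within $2\ell$ of a fixed maximum point of $\psi$. Hence exactly one such $x$ is a trap. By the decay and the gap, the eigenpairs $(\lambda_x,\psi_x)$ and $(\lambda_1(B_{20\ell}),\psi)$ agree up to $Y^{-10}$ in three cases: at the trap, at those of these $x$ with $\psi_x(x)\ge\tau/4$, and at all $x$ with $\psi(x)\ge\tau/4$.

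For a unit vector $\phi$ put $\omega(\phi)=\phi(o)^4/\|\phi\|_4^4$. The vertices with $\psi<4\tau$ contribute a fraction $O(\tau^2/g^2)$ of $\|\psi\|_4^4$. Let each $x$ send mass $\psi_x(x)^4/\|\psi_x\|_4^4$ to the trap. For $\tau/2\le\tau'\le2\tau$ and $\lambda\le\lambda^*+g/8$, mass transport gives
\begin{equation}\label{root}
\EE[\omega(\psi_o);\ \psi_o(o)\ge\tau',\ \lambda_o\le\lambda]\approx F(\lambda).
\end{equation}
Here $\approx$ means that the left side lies between $(1\mp Y^{-c})F(\lambda\mp O(Y^{-4/3}))$, up to a negligible term.

\emph{Step 2: pruning.} Put
\[
j=\lceil\kappa\log_bY\rceil,\qquad s=Y^{-1-\kappa/5},\qquad M=\lceil Y^{\kappa/2}\rceil .
\]
From now on all subtrees are intersected with $B_\ell$. Generation $j$ has between $Y^\kappa$ and $Y^{C\kappa}$ vertices $z$; write $z^-$ for the parent of $z$. Independently for each $z$, choose $s_z$ uniformly among the numbers $2^is$ with $1\le2^i\le2\tau^{-2}D^{2j}$.

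Follow the ray of first children $z=x_0,x_1,\dots$, and put $S_k=T_z\setminus T_{x_{k+1}}$. As long as $k\le\ell/2$ and $\lambda_1(S_k)\ge\lambda^*+\Delta$, compute $(L_{S_k}-\lambda^*)^{-1}(z,x_k)$. The first time that its square is at most $s_z$, stop, call the value $a_z$, and put $y_z=x_{k+1}$. This rule does not inspect $T_{y_z}$.

Let $\mathcal H_z$ be the event $\lambda_1(T_z)\ge\lambda^*+\Delta$. On $\mathcal H_z$ the rule does stop, by the decay of the resolvent. Each step multiplies the value by at least $1/D$, so $s_z/D^2\le a_z^2\le s_z$. Moreover, removing $T_{y_z}$ lowers $(L_{T_z}-\lambda^*)^{-1}(z,z)$ by exactly
\[
a_z^2t_z,\qquad\text{where }t_z=(L_{T_z}-\lambda^*)^{-1}(y_z,y_z)\in(0,1/\Delta].
\]
Let $\mathcal G$ be generated by the $s_z$, the tree outside the subtrees $T_{y_z}$, and the events $\mathcal H_z$. Given $\mathcal G$, these subtrees are independent. Let $(\lambda^0,\psi^0)$ be the ground eigenpair of $B_\ell\setminus\bigcup_zT_{y_z}$. It is $\mathcal G$-measurable.

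Call $z$ \emph{weak} if, given $s_z$ and the tree outside $T_{y_z}$, the event $\mathcal H_z$ fails with probability more than $1/Y$. Call $z$ \emph{active} if it is not weak and $\psi^0(z^-)^2s_z\in[s/4,4s]$. Let $\Omega\in\mathcal G$ be the event that all $\mathcal H_z$ hold, that $|\lambda^0-\lambda^*|\le Y^{-9/10}$, and that at least $M$ vertices are active.

\emph{Step 3: linearization.} Assume the first two conditions defining $\Omega$. Let $\phi=\psi^0$ above generation $j$, and $\phi=\psi^0(z^-)(L_{T_z}-\lambda^0)^{-1}\delta_z$ on each $T_z$. Replacing $\lambda^*$ by $\lambda^0$ changes the resolvents involved by $O(Y^{-9/10}\Delta^{-2})$. Therefore $\|\phi-\psi^0\|\le Y^{-1/2+C\kappa}$ and
\[
(L_{B_\ell}-\lambda^0)\phi=-\sum_z\psi^0(z^-)a_z^2t_z\,\delta_{z^-}+O(Y^{-7/5+C\kappa}).
\]
This residual has norm at most $Y^{-1+C\kappa}$, while the gap is at least $g/2$. Hence
\begin{equation}\label{linear}
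\lambda_o=\tilde\lambda+O(Y^{-4/3}),\qquad\tilde\lambda=\lambda^0-\sum_z\psi^0(z^-)^2a_z^2t_z,\qquad\|\psi_o-\psi^0\|\le Y^{-1/3}.
\end{equation}

Next we show that the event $\{\psi_o(o)\ge\tau,\ |\lambda_o-\lambda^*|\le2/Y\}$ lies in $\Omega$, apart from a negligible part. On this event all $\mathcal H_z$ hold, by Step 1. The norm of $\psi_o$ on the subtrees $T_{y_z}$ and their parents is at most $Y^{-1/2+C\kappa}$. So $0\le\lambda^0-\lambda_o\le Y^{-1+C\kappa}$, and (\ref{linear}) holds. By Harnack's inequality $\psi_o(z^-)\ge\tau D^{-j}$. Given the tree, each $z$ thus has $\psi_o(z^-)^2s_z\in[s,2s]$ independently with probability at least $c/R$. So $2M$ vertices have this property, except with conditional probability $e^{-Y^c}$. This error is negligible, by (\ref{root}) and the bound $\omega(\psi_o)\ge\tau^4$. Finally, the vertices $z$ are weak independently, each with probability at most $Y\PP(\mathcal H_z^c)\le e^{-Y/3}$, by (\ref{m3}) and Lemma \ref{rough}(a). So the probability that $M$ of them are weak is negligible.

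Define $\tilde\omega=\omega(\psi^0)1\{\psi^0(o)\ge\tau\}$ on $\Omega$, and $\tilde\omega=\omega(\psi_o)1\{\psi_o(o)\ge\tau\}$ off $\Omega$. By (\ref{linear}), and by (\ref{root}) with $\tau'=\tau/2$ and $\tau'=2\tau$,
\begin{equation}\label{mix}
\EE[\tilde\omega;\ \Omega,\ \tilde\lambda\le\lambda]+\EE[\tilde\omega;\ \Omega^c,\ \lambda_o\le\lambda]\approx F(\lambda).
\end{equation}
For $|\lambda-\lambda^*|\le2/Y$ the second term is constant, up to a negligible error.

\emph{Step 4: averaging.} On $\Omega$, each active $z$ has $\operatorname{Var}(t_z\mid\mathcal G)\ge c$. To see this, let $\zeta$ be the root entry of the resolvent of $T_{y_z}$ at $\lambda^*$. Then $t_z=\zeta/(1-\Gamma\zeta)$ with a $\mathcal G$-measurable $\Gamma\ge0$, so $dt_z/d\zeta\ge1$. If $T_{y_z}$ begins with $r_1$ light generations, then $\sqrt b\,\zeta\ge1-\gamma$. If $y_z$ is heavy and $T_{y_z}$ meets no large cluster, then $\sqrt b\,\zeta\le1-2\gamma$. Both events have conditional probability at least $c$, since $z$ is not weak.

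Condition on $\mathcal G$ and on all the subtrees except those of the first $M$ active vertices. Then $\tilde\lambda$ is a constant $m\le\lambda^*+Y^{-9/10}$ plus a sum of $M$ independent centred variables. Each is bounded by $Cs/\Delta$ and has variance at least $cs^2$. The standard deviation $\Sigma$ of the sum satisfies
\[
cY^{-1+\kappa/20}\le\Sigma\le CY^{-1+\kappa/20}/\Delta .
\]
Let $|\lambda-\lambda^*|\le2/Y$ and $v_0=Y^{-1+\kappa/9}$. For $v_0\le v\le Y^{-9/10}$, the total $\tilde\omega$-weight of the event $m\le\lambda^*+2v$ is at most $CF(\lambda^*+4v)\le e^{CR^7Yv}F(\lambda^*)$, by (\ref{mix}) and Lemma \ref{rough}(a). If $m\ge\lambda^*+v$, Hoeffding's inequality bounds the conditional probability of $\tilde\lambda\le\lambda$ by $\exp(-Y^{1+\kappa/200}v)$. Summing over dyadic $v$ shows that $m\ge\lambda^*+v_0$ contributes negligibly to (\ref{mix}).

For the other values of $m$ we use the Berry--Esseen theorem and Cram\'er's theorem \cite{feller,petrov}. The latter says that if independent centred summands are bounded by $\epsilon\Sigma$, then for $0\le x\le c\epsilon^{-1/3}$ their sum is at most $-x\Sigma$ with probability $\Phi(-x)(1+O((1+x^3)\epsilon))$. Here $\Phi$ is the standard normal distribution function. In our case $x\le CY^{\kappa/9-\kappa/20}$ and $\epsilon\le CY^{-\kappa/4}/\Delta$. So the conditional probability of $\tilde\lambda\le\lambda$ equals
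\[
(1+O(Y^{-c}))\ \Phi\Bigl(\frac{\lambda-m}\Sigma\Bigr)\exp\frac{(\lambda-\lambda^*)^2}{2\Sigma^2},
\]
since the last factor is itself $1+O(Y^{-c})$. As $(\log\Phi)''\ge-1$, the product of the last two factors is log-convex in $\lambda$.

Constants are log-convex, and so are mixtures of log-convex functions. Thus (\ref{mix}) yields a log-convex $\tilde F\approx F$ on $|\lambda-\lambda^*|\le2/Y$. By Lemma \ref{rough}(a), negligible terms can be absorbed in the factor $1+O(Y^{-c})$, and $\log\tilde F$ oscillates by $O(R^7)$. By convexity, its slope is $O(R^7Y)$ for $|\lambda-\lambda^*|\le3/(2Y)$. The shifts by $O(Y^{-4/3})$ can therefore be absorbed as well.
\end{proof}

\medskip
\textbf{Derivation of Main Result \ref{main1}.} Let $\lambda=\lambda(n)\in I$ satisfy $nF(\lambda)\to m\in(0,\infty)$. By Lemmas \ref{clusters}(b) and \ref{hardy}, whp $B_{11\ell}(x)$ is a tree for every $x\in G$ with $\lambda_x\le\lambda$. Count the traps with $\lambda_x\le\lambda$ for which this ball is a tree. In the $k$th factorial moment of this count, tuples with disjoint $11\ell$-balls contribute $m^k+o(1)$. In any other tuple the $\ell$-balls are still disjoint, and two of them are joined by a path of length at most $22\ell$. By (\ref{m3}) these tuples contribute at most $e^{O(\ell)}/n\to0$. So the count is asymptotically Poisson, and
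\begin{equation}\label{poisson}
\PP\bigl(\min\nolimits_x\lambda_x>\lambda\bigr)=e^{-nF(\lambda)}+o(1).
\end{equation}
By Lemma \ref{convex}, a shift of $\lambda$ by $O(R^{-8}/Y)$ changes $\log F$ by $o(1)$. So every $m$ occurs, and (\ref{poisson}) holds uniformly in $\lambda$ by monotonicity. In particular, $\min_x\lambda_x\in I$ whp. Since $\epsilon_0=O(Y^{-3/2})$, Lemma \ref{local} lets us replace $\min_x\lambda_x$ by $\mu$ in (\ref{poisson}). Part (a) now follows from Lemma \ref{rough}(a). For any $\mu_n$ with $nF(\mu_n)\to1$, part (b) follows from Lemma \ref{rough}(c) and the remark on shifts.

For (c), let $a=c/10$, where $c<1$ is the exponent in Lemma \ref{convex}. Cover $I$ by a grid $(\xi_k)$ with spacing $u=Y^{-1-a}$. It has $O(Y^{1+a}/R^3)$ points. The increments $\beta_k=\log F(\xi_{k+1})-\log F(\xi_k)$ satisfy
\[
0\le\beta_k\le CR^7Y^{-a},\qquad\beta_{k+1}-\beta_k\ge-CY^{-10a}.
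\]
Hence the sequence $(\beta_k)$ has total variation $O(Y^{1-9a})$. Call $k$ \emph{bad} if $\beta_k<Y^{-a}$, or if the variation over the indices within $Y^{2a}$ of $k$ exceeds $Y^{-2a}$. There are $O(Y^{1-5a})$ indices of the second kind. So
\[
\sum_{k\text{ bad}}\beta_k=O(Y/R^3)=o(Y).
\]
Given $n$, take the index $k$ with $F(\xi_k)\le1/n<F(\xi_{k+1})$, and set $\mu_n=\xi_k$. Put $n$ in $\mathcal N$ if $k$ is bad. The sum of $1/n$ over $\mathcal N\cap[e^Y,e^{2Y})$ is then $o(Y)$, so $\mathcal N$ has logarithmic density zero. For $n\notin\mathcal N$ set $\sigma_n=u/\beta_k$, which lies in $[c/(R^7Y),1/Y]$. Going from $\mu_n$ to $\mu_n+x\sigma_n$ takes $O(Y^a)$ grid steps, each with increment $\beta_k+O(Y^{-2a})$. Therefore $nF(\mu_n+x\sigma_n)\to e^x$, and (\ref{poisson}) gives (c). $\blacksquare$

\medskip
\textbf{Derivation of Main Result \ref{main2}.} Suppressing the vertices of degree two leaves a uniform $D$-regular pairing with $m=Dn_2/2$ edges, which we call the \emph{kernel}. Whp its AC is at least $c$ \cite{friedman,bordenave}. Insert the light vertices one at a time. No isolated cycle is created with probability
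\[
\prod_{i<n_1}\frac{2m+2i}{2m+2i+1}\to\sqrt{1-q}.
\]
Condition on this event. The lengths $l_e$ of the kernel edges then form a uniform composition of $m+n_1$, independent of the kernel. The joint law of $n^{o(1)}$ of them is at most $C$ times that of independent copies of $l$. The ratio tends to $1$ when their sum is $n^{o(1)}$.

Let $t=\log_{1/q}n+O(1)$ and $\omega=\pi/t$, and suppose first that all $l_e<t$. Minimize the form of $L-(2-2\cos\omega)$ over the values at the light vertices. This gives $\sin\omega/\omega$ times
\[
\mathcal Q(\phi)=\sum_{e=uv}\Bigl[\frac\omega{\sin\omega l_e}(\phi_u-\phi_v)^2-\omega\tan\frac{\omega l_e}2\,(\phi_u^2+\phi_v^2)\Bigr],
\]
plus the nonnegative term $(D-2)(1-\cos\omega)\|\phi\|^2$. So $\mu\ge2-2\cos\omega$ if $\mathcal Q\ge0$ on a subspace of codimension one.

Call $e$ \emph{long} if $l_e>t^{9/10}$, and put $w=\lceil t^{4/5}\rceil$. From a given edge there are $n^{o(1)}$ ways to link $O(t^{1/10})$ edges by kernel paths of length at most $2w+1$. Their total length exceeds a given $x=O(t)$ with probability at most $n^{o(1)}q^x$. Argue as in Lemma \ref{clusters}. Whp each component of the $w$-neighbourhood of the long edges has at most one cycle, and its long edges have total length at most $(1+o(1))t$. This total is $o(t)$ if there is a cycle.

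Split $\phi$ as in (\ref{ims}) into a near part, supported in this neighbourhood, and a far part vanishing at the ends of the long edges. The error is at most $Cw^{-2}\|\phi\|^2$. If the far part has mean zero, its Rayleigh quotient is at least $ct^{-9/10}-Ct^{-11/10}>Cw^{-2}$. It remains to decide when $\mathcal Q\ge Cw^{-2}\|\phi\|^2$ on each near component.

Eliminate vertices from the leaves upwards. Put $\Theta_v=0$ outside the component, and define
\begin{equation}\label{cot}
\Lambda_e=l_e+\Theta_v,\qquad\omega\cot\omega\Theta_v=\sum_{e'}\omega\cot\omega\Lambda_{e'}-Cw^{-2}.
\end{equation}
Here $v$ is the lower end of $e$, and $e'$ runs over the $D-1$ edges below $v$. As long as $\Lambda_e<t$, the elimination replaces the branch through $e$ by the potential $\omega\cot\omega\Lambda_e$ at its upper end. Note that $w^{-2}=o(\omega)$.

Suppose that all lengths in the component are at most $t/20$. This includes the components with a cycle. Induction gives $\Theta_v\le t/10$, since $2\cot(3\pi/20)>\cot(\pi/10)$. The form left on the root or the cycle is positive, since $\cot(3\pi/20)>2\tan(\pi/40)$.

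Otherwise the component is a tree, and we root it at its longest edge $e_0=uv$. The other long edges have total length at most $0.96t$. If $\sum_{e'}\Lambda_{e'}\le0.98t$ at a vertex, the sum of the cotangents is at least $(D-1)\cot\omega\bar\Lambda$, where $\bar\Lambda$ is the mean. This follows from convexity on $(0,\pi/2]$ and the inequality $\cot x+\cot y\ge2\cot\frac{x+y}2$ for $x+y<\pi$. Consequently $\Theta\le\beta\bar\Lambda$ at that vertex, for a constant $\beta<1$. By induction, $\Lambda_e$ is at most $t^{9/10}/(1-\beta)$ plus the total length of the long edges in its branch. So the hypothesis on the sum always holds. Iterating gives
\[
\Theta_v\le\hat{\mathcal R}_v+o(1),\qquad\hat{\mathcal R}_v=\sum_{k=1}^w\Bigl(\frac\beta{D-1}\Bigr)^k\sum_{e\text{ in generation $k$ below }v}l_e .
\]
The form on the component is positive if $l_{e_0}+\Theta_u+\Theta_v<t$.

Since $2\beta/(D-1)<1$, we have $\EE q^{-2\hat{\mathcal R}_v}\le C$. The expected number of edges with a tree neighbourhood, $l_e\le t-K$ and $l_e+\hat{\mathcal R}_u+\hat{\mathcal R}_v\ge t-1$ is thus $O(q^K)$. For fixed $K$, the number of edges with $l_e>t-K$ is tight, and their neighbourhoods converge to independent trees.

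On the first $k$ generations of such a tree, (\ref{cot}) converges to the series--parallel law, with boundary resistances between $0$ and $\hat{\mathcal R}_x$. Let $\mathcal R^{(k)}$ be the resistance to generation $k$, and let $i_x$ be the unit current arriving at a vertex $x$ of that generation. By Thomson's principle,
\[
\mathcal R^{(k)}_v-o(1)\le\Theta_v\le\mathcal R^{(k)}_v+\sum_xi_x^2\hat{\mathcal R}_x+o(1).
\]
The sum of squared currents decreases from one generation to the next, so $\sum_xi_x^2\le\mathcal R^{(k)}_v/k$. The $\hat{\mathcal R}_x$ are independent of the currents. Hence the error tends to zero in probability as $k\to\infty$.

Let $t^{(k)}$ be the maximum of $l_e+\mathcal R^{(k)}_u+\mathcal R^{(k)}_v$ over the edges whose depth-$k$ neighbourhood is a tree, and fix $\epsilon>0$. We have shown that $t^{(k)}<t-\epsilon$ implies $\mu\ge2-2\cos\omega$, outside an event whose probability vanishes as $n\to\infty$ and then $k\to\infty$. Conversely, suppose that $t^{(k)}>t+\epsilon$. Use the same elimination on the depth-$k$ neighbourhood of the maximizing edge, where the term $(D-2)(1-\cos\omega)$ has effect $o(1)$. Whp it gives a Dirichlet eigenvalue at most $2-2\cos(\pi/(t+\epsilon/2))$. Subtracting the mean from the eigenvector gives $\mu<2-2\cos\omega$.

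By factorial moments, the number of edges with $l_e+\mathcal R^{(k)}_u+\mathcal R^{(k)}_v>t$ is asymptotically Poisson. Its mean approaches $n\Xi(t)$ as $k\to\infty$, by the exponential moment bound above.

Finally, $\Xi$ is continuous because $\mathcal R$ has no atoms. Indeed, $1/\mathcal R$ is a sum of independent copies of $1/(l+\mathcal R)$. So the largest atom of $\mathcal R$ is at most that of $l+\mathcal R$. If the former were positive, the latter would be strictly smaller, as $l$ has infinite support. Let $\epsilon\to0$, and note that $\pi/\sqrt{2-2\cos\omega}=t+o(1)$. Uniformity in $t$ follows from monotonicity and the relation $\Xi(t+1)=q\Xi(t)$. $\blacksquare$

\section{Discussion and open problems}

In the RSR model, AC is decided by the worst local region. When $d_1=2$, one integer carries most of the randomness of that region, and it remains visible in the limit. When $d_1\ge3$, the region has a large boundary whose many small contributions smooth the distribution.

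This matters for network design. With fixed degrees and uniform matching, raising the degree of any fixed fraction $p<1$ of the vertices leaves the limiting AC unchanged. The bipartite semi-regular graphs of \cite{kol} escape this because no two of their vertices of low degree are adjacent.

We proved the Gumbel law only for $n\notin\mathcal N$. Our argument allows the slope of $\log F$ to increase abruptly at a few places. This could happen if two different shapes of the optimal region compete.

\textbf{Challenge 1.} \emph{Decide whether $\mathcal N$ can be taken empty, and determine the bounded term in Main Result \ref{main1}(a).}

Differentiating part (a) formally with respect to $\log n$ suggests the exact scale of the fluctuations.

\textbf{Conjecture 1.} \emph{In Main Result \ref{main1}(c), $\sigma_n$ has order $1/(\log n\,(\log\log n)^3)$.}

Our method does not apply to the bipartite model, which has no rare regions of this kind. Its spectral gap is known to first order \cite{bdh}.

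\textbf{Challenge 2.} \emph{Decide whether the AC of random semi-regular bipartite graphs with fixed degrees $3\le d_1<d_2$ has Tracy--Widom fluctuations.}

\end{document}
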